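# Divergence and Undecidability of Herded Gibbs Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Herded Gibbs is a deterministic variant of the Gibbs sampler whose estimates of marginals converge at rate $O(1/T)$ on empty and on fully connected graphs. In this paper, we show that on other graphs it can simulate an arbitrary Turing machine, from almost every point of an open set of initial weights. Consequently its averages need not have a limit, even for homogeneous high-temperature Ising models of degree 15 with random initial weights. On one fixed model, which ordinary Gibbs nearly mixes in a single sweep, the estimate of a marginal equal to $1/2$ can oscillate between $\epsilon$ and $1-\epsilon$, or converge with no computable rate. Whether it converges to the true value is undecidable. Our examples have tied parameters, and the untied case remains open.

## 1 Introduction

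Markov chain Monte Carlo comes with a basic guarantee. On a finite state space, the averages along a chain always converge, and their limit and rate can be computed from the transition matrix. Deterministic samplers such as herding [14] and rotor walks [6] aim to improve the rate from $O(1/\sqrt T)$ to $O(1/T)$. It is natural to ask how much of the basic guarantee they keep.

Bornn, Chen, de Freitas, Eskelin, Fang and Welling [2] introduced *herded Gibbs*, which applies herding to every full-conditional of a graphical model. They proved convergence for rationally independent product distributions, and an $O(1/T)$ rate, after a short burn-in, for fully connected graphs. They asked for the exact conditions for convergence on sparse graphs, and suggested that stronger results might hold for marginals. The journal version [3] also leaves the sparse case open.

Some failures are known. Rational relations between probabilities can spoil the joint distribution [1], and [2] mentions examples that appear to miss the target. Yamashita and Suzuki [15] analysed the asymptotic bias that arises when several configurations share one weight. These results concern bias. They leave room for a theory in which the averages always have a limit, approach it at a known rate, and can be tested for bias by a finite calculation.

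We show that no such theory exists for general graphs. The limit can fail to exist, the rate can be uncomputable, and convergence to the true marginal is undecidable. Slow mixing plays no part in this, and the first two phenomena occur with positive probability under random initialization.

The proofs embed a counter machine in the sampler. Storing an integer $n$ as $n\alpha \bmod 1$, with $\alpha$ irrational, is an idea from the undecidability proofs of Puri [10] and Miller [7] for timed automata. Those automata have a finite control and can reset their clocks. Here we must build the control out of nearly fair spins, and the counters out of weights that cannot be reset and whose initial values are known only approximately.

## 2 Herded Gibbs Sampling

Let $\pi$ be a Markov random field with variables $X_i\in\{-1,+1\}$ on a finite graph. Our main examples are Ising models,
$$\pi(\mathbf x)\propto\exp\Big(\sum_{ij\in E}J_{ij}x_ix_j+\sum_i\theta_ix_i\Big).$$
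A *context* of node $i$ is an assignment $c$ to its neighbors. We write $p_{i,c}=\pi(X_i=+1\mid c)$. In an Ising model, $p_{i,c}=\frac12\big(1+\tanh(\theta_i+\sum_jJ_{ij}c_j)\big)$.

> **Algorithm 1 (herded Gibbs [2]).**
>
> Step 1: Choose a configuration in the support of $\pi$, and a weight $w_{i,c}\in(p_{i,c}-1,p_{i,c})$ for every node and context.
>
> Step 2: Take the next node $i$ in a fixed scanning order. Let $c$ be its current context.
>
> Step 3: Set $X_i=+1$ if $w_{i,c}>0$, and $X_i=-1$ otherwise.
>
> Step 4: Add $p_{i,c}-\mathbb I[X_i=+1]$ to $w_{i,c}$ and return to Step 2.

One pass over all nodes is a *sweep*, and $\mathbf X^{(t)}$ is the configuration after $t$ sweeps. We call the weights allowed in Step 1 *admissible*. All arithmetic is exact.

## 3 Analysis

The object of study is the empirical distribution
$$P_T(\mathbf x)=\frac1T\sum_{t=1}^T\mathbb I[\mathbf X^{(t)}=\mathbf x].$$
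We write $d_v$ for total variation distance. The *Dobrushin coefficient* $\eta$ is the largest such distance between two rows of the kernel of one ordinary Gibbs sweep.

**Definition 1.** A *box* is a product of nonempty open intervals of admissible initial weights. A property holds *typically* in a box if it holds at almost every point and at every rational point.

We begin with a single weight $w$ with conditional probability $p$. It stays in $(p-1,p]$, so it is determined by its *phase* $u=w\bmod1$. Each use outputs $+1$ exactly when $u\in(0,p]$, and then rotates $u$ by $p$. Summing Step 4 gives the following fact [2, Lemma 3]:
$$\text{in $n$ consecutive uses, the number of outputs $+1$ is within $1$ of $np$.}\tag{1}$$

Our first theorem shows that a network of such weights need not have limiting frequencies.

**Theorem 1.** *There are connected graphs $\mathcal G_n$ with $O(n)$ nodes, degree at most 15, and fixed scanning orders, such that for almost every $J\in(0,1/375]$ there is $\rho>0$ with the following property. Run herded Gibbs on the zero-field Ising model on $\mathcal G_n$ with all couplings equal to $J$, from any configuration, with independent uniform admissible weights. With probability at least $1-(1-\rho)^n$, there are nodes $i,j$ at distance two such that*
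$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}X_i^{(t)}X_j^{(t)}-\liminf_{T\to\infty}\frac1T\sum_{t\le T}X_i^{(t)}X_j^{(t)}\ \ge\ \frac45 .$$
*In particular, $P_T$ has no limit.*

The proof turns groups of five spins into logic gates and ten weights into three counters. The resulting machine alternates between two behaviors, each time for much longer than its entire past.

The next theorem concerns a single marginal of a fixed, strictly positive model.

**Theorem 2.** *For every $\epsilon\in(0,1/2)$ there are a ferromagnetic Ising model on a connected graph, a scanning order, an initial configuration and a node $o$, such that $\eta<\epsilon$, all full-conditionals lie in $\mathbb Q(\sqrt2)$, and $\pi(X_o=+1)=1/2$. The estimate $m_T=P_T(X_o=+1)$ has the following properties.*

*(a) Typically in some box, $\liminf m_T\le\epsilon$ and $\limsup m_T\ge1-\epsilon$.*

*(b) Typically in another box, $m_T\to1/2$, but there is no computable function $T^*$ such that $|m_T-1/2|\le1/n$ for all $n$ and all $T\ge T^*(n)$.*

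*(c) Given rational initial weights, it is undecidable whether $m_T\to1/2$. This holds even under the promise that either $|m_T-1/2|=O(1/T)$ or $\liminf m_T\ge1-\epsilon$. Without the promise, the problem is $\Pi^0_3$-complete.*

The class $\Pi^0_3$ consists of statements of the form $\forall\exists\forall$ with a decidable body. Convergence of any computable sequence to $1/2$ is such a statement, so the problem in (c) is as hard as it could be. The proof adds an amplifier and a feedback loop, through which the machine steers $X_o$.

If we allow hard constraints, as [2] does, the error in the joint distribution cannot be estimated even crudely.

**Theorem 3.** *For every $\epsilon\in(0,1/2)$ there are a pairwise binary model of degree at most 16, a scanning order and an initial configuration, with $\eta<1$ and full-conditionals in $\mathbb Q(\sqrt2)$, such that no algorithm, given rational initial weights, can distinguish*
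$$\limsup_{T}d_v(P_T,\pi)\le\epsilon\qquad\text{from}\qquad\inf_T d_v(P_T,\pi)\ge1-\epsilon .$$

All three proofs are in the appendix. Two features of the examples are necessary. First, the graph must be incomplete. If any of these distributions is treated as a model on the complete graph, then $d_v(P_T,\pi)=O(\log T/T)$ from every admissible start [2, Corollary 10]. Second, some full-conditional must be irrational. Otherwise each weight takes finitely many values, the orbit is eventually periodic, and $P_T$ has a limit, which is computable when the initial weights are rational.

## 4 A Simple Example

We illustrate how nearly fair spins can carry a bit without error. Take five nodes that always see the same context, with $p=0.48$. Their phases rotate together. Place the phases in the order of a pentagon, $(.05,.25,.45,.65,.85)$, or of a pentagram, $(.05,.45,.85,.25,.65)$.

| Use | Pentagon | Pentagram |
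|---|---|---|
| 1 and 3 | `+ + + - -` | `+ + - + -` |
| 2 and 4 | `- - - + +` | `- - + - +` |
| 5 | `- + + - -` | `- + - + -` |
| 6 | `+ - - + +` | `+ - + - +` |

Every node obeys (1). Yet, read cyclically, each pentagon word has two sign changes and each pentagram word has four. Each context has its own weights, so this bit can be any function of the context. Small changes to the phases do not affect it.

## 5 Conclusions and Future Work

We have shown that herded Gibbs can run any program, and that this rules out a general guarantee that its averages converge, a computable rate, and a decidable criterion for convergence of marginals.

The examples are designed for this purpose. They have tied parameters, as the Ising prior used in [2] does, and we do not know whether divergence can occur for a set of untied parameters of positive measure, or on the square lattice. The constant $\rho$ is extremely small, so we make no claim about typical runs of practical size. Theorem 3 treats approximate convergence of the joint distribution. We have not settled whether the exact statement $P_T\to\pi$ is decidable.

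There are also connections with other systems. Universal computation is known for piecewise affine maps [9] and for chip-firing on infinite graphs [5], and uncomputable rates are known for ergodic averages of specially built processes [13]. Herding is a piecewise translation of a bounded set [4, 12], so it has neither the expansion used in [9] nor the infinite space used in [5]. It would be useful to find weight-sharing schemes that save memory but cannot implement counters.

## A Proof of Theorem 1

We construct gates, then an automaton that reads ten rotations, then counters, and finally programs. Throughout, $\|\cdot\|$ is the distance to the nearest integer.

### A.1 Cells

A *block* is a set of pairwise nonadjacent nodes that have the same neighbors and the same full-conditionals, and are scanned consecutively. In each context, the phases of a block rotate rigidly.

A *cell* is a block of five nodes, indexed by $\mathbb Z_5$, whose conditional probabilities lie in $[0.48,0.52]$. It *shows* 1 if its cyclic word of spins has four sign changes, and 0 otherwise. The *home patterns* of 0 and 1 are `+++--` and `++-+-`.

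**Lemma 4.** *Let $f$ be any Boolean function of a cell's context. Suppose that, for each context $c$, the initial phase of node $i$ is at distance less than $0.01$ from $0.05+(1+f(c))\,i/5$. Then every update in context $c$ shows $f(c)$, with exactly $2+2f(c)$ sign changes. If $c$ has conditional probability $p$ and has been used $n$ times before, with $\|np\|\le0.02$, the update gives the home pattern of $f(c)$.*

*Proof.* Two consecutive gaps between the five phases total less than $0.42$, and three total more than $0.58$. Hence the arc $(0,p]$ always contains two or three phases, consecutive in circular order. The minority sign therefore occupies two nodes with consecutive phases. Their indices differ by $\pm1$ if $f(c)=0$ and by $\pm2$ if $f(c)=1$, giving two or four sign changes respectively.

If $\|np\|\le0.02$, the phases are within $0.03$ of their nominal values. Exactly those near $.05$, $.25$ and $.45$ then lie in $(0,p]$. ∎

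For every $p$, the set $\{n\ge0:\|np\|\le0.02\}$ has bounded gaps. This follows from periodicity if $p$ is rational, and from minimality of the rotation otherwise.

### A.2 Reading Automata

Fix $\alpha$, and let $\chi$ be the indicator of $(0,\alpha]$ on $\mathbb R/\mathbb Z$. A *reading automaton* is a deterministic finite automaton with ten *heads* $u_1,\dots,u_{10}\in\mathbb R/\mathbb Z$. Each state names a head $j$ to *read*. The automaton receives $\chi(u_j)$ and changes state accordingly, and $u_j$ advances by $\alpha$.

**Proposition 5.** *For every reading automaton there are a connected graph of degree at most 15 and a scanning order with the following property. Take zero fields, all couplings equal to $J\in(0,1/375]$, and any initial configuration. Put $\alpha=\frac12(1+\tanh2J)$. Ten designated phases serve as heads. If every other phase starts in a prescribed open arc, then herded Gibbs runs the automaton. Each read takes between 2 and $R$ sweeps, where $R$ depends only on $J$.*

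*Proof.* Since $15J\le0.04$, all conditional probabilities will lie in $[0.48,0.52]$.

*Access to the heads.* For each $j$, take a node $h_j$, a *driver* cell, a *detector* cell, and a *port*, which is a block consisting of two cells. Join the port completely to $h_j$, the driver and the detector. The node $h_j$ has no other neighbors. Within a sweep, the order is driver, port, $h_j$, detector. Use Lemma 4 to impose these rules:

- If the driver shows 1, the port shows $(1,0)$. Otherwise it shows $(0,\mathbb I[h_j=+1])$, using the value of $h_j$ from the previous sweep.
- The detector shows 1 exactly when the port is in the home pattern of $(1,0)$, or shows $(0,1)$.

Let $u_j$ be the phase of $h_j$ in the context given by the home pattern of $(1,0)$. This pattern has spin sum 2, so its conditional probability is $\alpha$.

To read head $j$, hold driver $j$ at 1 and the other drivers at 0, until detector $j$ shows 1. In that sweep $h_j$ uses $u_j$. In the next sweep set all drivers to 0, so that detector $j$ shows the bit that was read. No head is used at any other time.

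The wait is bounded. The port has $2^{11}$ contexts, so a long wait uses one of them many times. Its two cells share their contexts and conditional probabilities, so by Lemma 4 they are simultaneously at home with bounded gaps.

*The controller.* This protocol is a finite-state machine. In each sweep it computes the driver bits from its state, and its next state from its state and the detector bits. Implement it with one-bit registers, NAND gates and copy gates, each meeting at most three wires. Each driver receives one wire and each detector emits one.

By subdividing wires with copy gates, we may assume there are no parallel wires and no wires directly between registers. By adding wires between such copy gates, ignored at both ends, we may assume the circuit is connected.

Replace each gate or register by a cell, and each wire by a complete bipartite graph. By Lemma 4, each cell computes its function of its inputs and ignores its other neighbors. Scan the gates feeding the drivers in topological order, then the drivers, ports, nodes $h_j$ and detectors, then the remaining gates in topological order, and finally the registers. One sweep performs one step of the controller. Exchanging the meanings of 0 and 1 in some registers makes the given initial configuration encode the start state.

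Port nodes have degree 11, each $h_j$ has degree 10, and all other nodes have degree at most 15. ∎

### A.3 Counters

Call $\alpha\in[0.48,0.52]$ and the initial heads *regular* if there are $\kappa,\kappa'\in(0,1]$ with
$$\|n\alpha\|\ge\frac{\kappa}{n^2}\quad(n\ge1),\qquad\quad\|u_i-u_j+n\alpha\|\ge\frac{\kappa'}{(1+|n|)^2}\quad(i\ne j,\ n\in\mathbb Z).\tag{2}$$
The first condition holds for quadratic irrationals and, by Borel–Cantelli, for almost every $\alpha$. Given such an $\alpha$, the second holds for almost every $u$, again by Borel–Cantelli. It also holds for distinct rational heads: if $D$ is a common denominator, then $\|u_i-u_j+n\alpha\|\ge\|Dn\alpha\|/D$.

We assume regularity from now on. In particular, two heads never coincide.

**Lemma 6.** *Let $0<g\le1$ and $H(g)=\lceil2/(\kappa g^3)\rceil$. Any $H(g)$ consecutive points of an orbit of the rotation by $\alpha$ meet every open arc of length $g$. Two visits to an arc of length $g$ are at least $\sqrt{\kappa/g}$ steps apart.*

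*Proof.* Dirichlet's theorem gives $1\le q\le1/g$ with $\|q\alpha\|<g$, and (2) gives $\|q\alpha\|\ge\kappa g^2$. The points $u+iq\alpha$ with $0\le i\le1/\|q\alpha\|$ leave no gap of length $g$. They occur among the first $1+1/(\kappa g^3)$ points of the orbit. Two visits $n$ steps apart imply $\kappa/n^2\le\|n\alpha\|\le g$. ∎

The automaton works in *rounds*. A plain round reads every head once. A *move* of one head by $+\alpha$ or $-\alpha$ is a round in which that head is read twice or not at all, and every other head once. We describe positions in a frame that rotates by $\alpha$ per round, so that only moves change them.

Write $(a,b)$ for the open arc from $a$ to $b$ in the positive direction. Call it *short* if its length is less than $\|2\alpha\|$. Note that $\|2\alpha\|\le0.04$.

**Lemma 7.** *Let $a,v,b$ be heads, with $(a,b)$ short and pairwise distances at least $g$. A finite procedure, independent of $\alpha$, decides whether $v\in(a,b)$ within $H(g)$ plain rounds.*

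*Proof.* Plain rounds reveal the patterns $\chi(a+\phi)\,\chi(v+\phi)\,\chi(b+\phi)$ as $\phi$ runs along an orbit. Answer *no* on seeing 010. Answer *yes* once all of 001, 011, 100 and 110 have appeared. Let $d$ be the length of $(a,b)$.

Suppose $v\in(a,b)$. The pattern 010 is impossible, since $d<\alpha$. The four listed patterns arise when one of the discontinuities $0,\alpha$ of $\chi$ lies in one of the shifted arcs $(a,v)+\phi$, $(v,b)+\phi$. Each therefore occurs on an arc of values of $\phi$ of length at least $g$, and Lemma 6 applies.

Suppose $v\notin(a,b)$, and let $e$ be the length of $(b,v)$. The pattern 010 occurs whenever $v+\phi$ lies in
$$\big(\max(0,\,e+d+\alpha-1),\ \min(\alpha,e)\big).$$
This arc has length $\min(\alpha,\,e,\,1-e-d,\,1-\alpha-d)\ge g$, so 010 appears in time.

It remains to exclude a false *yes*. The patterns 001 and 011 both require $a+\phi\in(-d,0]$. If both occur, then $v+\phi$ meets a discontinuity for some $\phi$ in the closure of this arc. Since $v-a\notin[0,d]$, this forces $v-a\in\alpha+[0,d]$. Likewise, 100 and 110 together force $v-a\in-\alpha+[0,d]$. These two arcs are disjoint because $d<\|2\alpha\|$. ∎

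A *counter* is a triple of heads $(a,b,v)$ with $I=(a,b)$ short. Its *value* is the least $n\ge0$ such that $v-n\alpha\in I$. Ten heads provide three counters and a spare head $s$. The automaton's state records which head has which role.

Any initial value $n$ can be loaded by choosing a short $I$ with $|I|<\|i\alpha\|$ for $1\le i\le n$, and $v\in I+n\alpha$. These conditions are open. They therefore hold on a product of ten pairwise disjoint open arcs.

**Proposition 8.** *Finite procedures, independent of $\alpha$, test a counter for zero, decrement a positive counter, and increment a counter, without changing the other counters. The arcs $I$ never grow. The first $m$ instructions use at most $m\,2^{\lambda^m}$ reads, where $\lambda$ depends only on $\kappa$ and $\kappa'$.*

*Proof.* The zero test is Lemma 7. To decrement, move $v$ by $-\alpha$. To increment from $n$, move $v$ by $+\alpha$ and test it. If $v\notin I$, the value is now $n+1$.

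Otherwise, $v_1=v$ and $v_0=v-(n+1)\alpha$ are distinct points of $I$, and the $n$ orbit points between them lie outside $I$. The automaton can thus carry $v$ from either point to the other, by moving and testing until it is back in $I$. It repeats the following steps:

1. Move $s$ by $+\alpha$, at least once, until $s\in I$.
2. Carry $v$ to $v_0$ and back to $v_1$, testing at each of these points whether $v\in(a,s)$.

It stops when the two answers differ, which happens as soon as $s$ falls between $v_0$ and $v_1$ in $I$. It then replaces $I$ by whichever of $(a,s)$ and $(s,b)$ contains $v_0$. The discarded endpoint becomes the spare. The new arc contains $v_0$ and none of the next $n+1$ orbit points, so the value is $n+1$.

For the time bound, let $M$ be 2 plus the number of moves made so far. By (2), all distances between heads are at least $\kappa'/M^2$. In the procedure above, Lemma 6 gives $n+1\le H(\kappa'/M^2)$. Since $\|v_1-v_0\|\ge\kappa/(n+1)^2$, the spare moves at most $H(\kappa/(n+1)^2)$ times. Each of its moves is followed by at most $2(n+1)$ moves of $v$, and each move by a bounded number of tests.

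Thus the numbers of moves and tests are polynomial in $M$. By (2) and Lemma 7, so is the length of each test. Since $M\ge2$, there is $\lambda$ such that one instruction uses at most $M^\lambda$ reads and replaces $M$ by at most $M^\lambda$. Induction gives the bound. ∎

### A.4 Programs

A *program* is a Turing machine that starts on a blank tape, never stops, and may look up the number of steps it has taken. Each step carries a *label* in $\{+,-,0,*\}$, determined by the current state, and the first label is 0. A step labelled 0 may also raise or lower an external counter, the *dial*. The dial starts at zero, and lowering it at zero does nothing.

We use Minsky's theorem [8, Section 14.1]: any Turing machine can be simulated step by step by a finite control with two counters, with the tape computably encoded in the counters and the state kept in the control. Apply it to a universal machine that interprets programs and keeps the current label in its state. Use the third counter as the dial.

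By Proposition 8, a single reading automaton runs every program. The program is selected by the initial counter values. We realize this automaton by Proposition 5, and write $T_n$ for the sweep in which step $n$ of the program ends.

**Lemma 9.** *There is a computable increasing function $F$ such that, for every program and all regular data, $n\le T_n$ for all $n$ and $T_n\le F(n)$ for all sufficiently large $n$.*

*Proof.* Every step takes at least one sweep. Let $A(n)\ge n$ be the largest number of counter instructions needed for the first $n$ steps of any of the first $n$ programs. This function is computable. By Propositions 5 and 8, $T_n\le R\,A(n)\,2^{\lambda^{A(n)}}$ for large $n$. Whatever $R$ and $\lambda$ are, this is eventually at most $F(n)=2^{2^{A(n)^2}}$. ∎

A *burst* begun after step $n$ holds one label until some step $n'\ge(n+1)F(n)$. A program can do this because $F$ is computable and the step number is available. For large $n$, the length $L=T_{n'}-T_n$ of the burst in sweeps satisfies
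$$L\ \ge\ nF(n)\ \ge\ nT_n\ \ge\ n^2.\tag{3}$$

### A.5 Proof of Theorem 1

For almost every $J$, the number $\alpha=\frac12(1+\tanh2J)$ satisfies the first condition in (2). Include in the circuit a cell that shows 1 exactly when the label is $+$. Consider the program that alternates bursts labelled $+$ and $-$. The initial weights that load this program and are regular have probability at least some $\rho>0$, uniformly over the finitely many initial configurations.

For the spins of the added cell, $\sum_{i\in\mathbb Z_5}x_ix_{i+1}$ equals $-3$ when the label is $+$, and $1$ otherwise. By (3), its running average has lower limit $-3$ and upper limit $1$. Hence the running average of one of its five terms oscillates by at least $4/5$. The two nodes in that term are at distance two.

To form $\mathcal G_n$, take $n$ copies of the network and scan them in turn. Attach an extra cell to a copy gate of each by an ignored wire, and join the extra cells in a path. The degree stays at most 15. Each copy runs the program whenever its own weights are suitable. These $n$ events are independent, and each has probability at least $\rho$. ∎

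## B Proof of Theorem 2

We first let the controller push the average of $X_o$ in either direction. We then use feedback to control the sum $S_T=\sum_{t\le T}X_o^{(t)}$ up to a constant. Note that $m_T=\frac12+\frac{S_T}{2T}$.

### B.1 The Amplifier

Fix a rational $\delta\in(0,\epsilon/7]$ and put $\zeta=\delta/8$. Choose an integer $k\ge1/\zeta$ and $\gamma>0$, with $e^{2\gamma}$ rational, such that
$$\gamma\le\zeta,\qquad\tanh(\gamma\delta k-1)\ge1-\delta,\qquad\gamma\sqrt{2k}<\epsilon.$$
This is possible with $k$ large and $\gamma$ of order $k^{-3/4}$.

Add the node $o$ and two blocks $D_+,D_-$ of $k$ nodes each. Give $D_\pm$ the field $\pm\theta$, where $\frac12(1+\tanh\theta)=1-\delta$. Join both blocks to $o$ with coupling $\gamma$. All other fields are zero and all other couplings are $J$.

Give the controller one more output, a *sign cell* joined to both blocks, which shows a sign $\sigma\in\{+,-\}$. Give it one more input, a *sensor cell* joined to $o$, which shows $X_o$. Immediately after the detectors, scan the sign cell, $D_\pm$, $o$ and the sensor, in that order. The gates feeding the sign cell are scanned with those feeding the drivers.

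We require $5J\le\zeta$ and $(2k+15)J\le0.04$. Then Lemma 4 applies to all cells, and the conditional probabilities of $D_+$ and $D_-$ are within $\zeta$ of $1-\delta$ and $\delta$ respectively.

In contexts where the sign cell shows $\sigma$, start all phases of $D_\sigma$ in one open arc of length $\zeta$. Start the $i$th phase of $D_{-\sigma}$ within $\zeta$ of $i/k$.

**Lemma 10.** *There is an integer $K$, depending only on $k$, such that over any $L$ consecutive sweeps with sign $\sigma$,*
$$\sigma\sum_tX_o^{(t)}\ \ge\ (1-7\delta)L-K.$$

*Proof.* Take $\sigma=+$; the other case is symmetric. The phases of $D_-$ are nearly equally spaced, so in every sweep at least $k(\delta-3\zeta)-1\ge k\delta/2$ of its spins are $+1$.

Call a sweep *good* if all spins of $D_+$ are $+1$. In a good sweep the two blocks have spin sum at least $\delta k$. The conditional mean of $X_o$ is then at least $\tanh(\gamma\delta k-5J)\ge1-\delta$.

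For $D_+$, the arc that outputs $-1$ is longer than $\zeta$. So if any node of $D_+$ outputs $-1$, one of the two nodes with extreme phases does too. By (1), $n$ consecutive uses of one context include at most $2n(\delta+\zeta)+2\le3\delta n+2$ bad sweeps. There are $2^6$ contexts, so at most $3\delta L+2^7$ sweeps are bad.

The conditional means of $X_o$ therefore sum to at least $(1-7\delta)L-2^8$. By (1), the actual spins differ from this sum by at most 2 for each of the $2^{2k+5}$ contexts of $o$. Take $K=2^8+2^{2k+6}$. ∎

### B.2 The Feedback Loop

Set $y_t=1$ if sweep $t$ ends a round labelled $*$ in which the dial's heads $a$ and $v$ returned 0 and 1 respectively. Call such a sweep a *pulse*. Set $y_t=0$ otherwise. Pulses never occur in consecutive sweeps.

The controller keeps an integer $r_t$, with $r_0=0$, and chooses the sign as follows:

- Under label $+$ or $-$, the sign equals the label, and $r_t=0$.
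- Under label 0 or $*$, the sign is $-$ if $r_{t-1}>0$ and $+$ otherwise, and $r_t=r_{t-1}+X_o^{(t)}-y_t$.

**Lemma 11.** *For all $t$, $|r_t|\le K+3$. In particular, the controller is still finite.*

*Proof.* Suppose $r_t>0$, and let $t_0<t$ be the last time with $r_{t_0}\le0$. Then $r_{t_0+1}\le1$, and the sign is $-$ in sweeps $t_0+2,\dots,t$. Lemma 10 gives $r_t\le K+1$.

Suppose $r_t<0$, and let $t_0<t$ be the last time with $r_{t_0}\ge0$. Then $r_{t_0+1}\ge-2$, and the sign is $+$ in the following $L=t-t_0-1$ sweeps. Since $7\delta<1/2$,
$$r_t\ge-2+(1-7\delta)L-K-\tfrac{L+1}2\ge-K-3.\qquad∎$$

Consequently, for a program that uses only the labels 0 and $*$,
$$\Big|S_T-\sum_{t\le T}y_t\Big|\le K+3.\tag{4}$$

### B.3 The Model

The graph is now fixed and does not depend on $J$. Take $e^{2J}=1+\sqrt2/Q$ with $Q$ a large integer. All full-conditionals lie in $\mathbb Q(\sqrt2)$, and $\alpha=e^{4J}/(1+e^{4J})$ is a quadratic irrational. Fix a rational $\kappa$ for it in (2), and fix any initial configuration.

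Flipping all spins and exchanging $D_+$ with $D_-$ preserves $\pi$. Hence $\pi(X_o=+1)=1/2$.

At $J=0$, the law after one ordinary Gibbs sweep depends on the starting configuration only through $X_o$. Changing $X_o$ shifts the fields of $2k$ independent spins by $2\gamma$, which gives relative entropy at most $2\gamma^2$ for each. Pinsker's inequality yields $\eta\le\gamma\sqrt{2k}<\epsilon$. By continuity in $J$, we have $\eta<\epsilon$ for large $Q$.

All our conditions on initial weights are open and explicit over $\mathbb Q(\sqrt2)$. From any program we can therefore compute a box, with rational endpoints and disjoint arcs for the ten heads, that loads it. Regularity holds typically in this box.

### B.4 Bursts of Small Amplitude

For $j\ge4$, a program performs a *burst of level $j$* as follows:

1. Under label 0, it raises the dial to at least $H(2^{-j})$. By Lemma 6, the dial's arc has length less than $2^{-j}$ from then on.
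2. Still under label 0, it sets the dial to a value $q$ with $2\cdot2^{-j}<\|q\alpha\|<3\cdot2^{-j}$.
3. It performs a burst with label $*$.

**Lemma 12.** *Consider a program whose label is 0 except in such bursts, run from regular data.*

*(i) There is a rational $\mu>0$ such that, with finitely many exceptional bursts in total, a burst of level $j$ ends at a time $T$ with $m_T-1/2\ge\mu\,8^{-j}$.*

*(ii) We have $m_T\to1/2$ if and only if each level is used finitely often.*

*Proof.* During a burst of level $j$, the dial's heads $a,v$ are at a fixed distance $d\in(2^{-j},4\cdot2^{-j})$ and are each read once per round. Since $d<1/4$, a round gives a pulse exactly when the phase of $a$ lies in a fixed arc of length $d$.

A round lasts at most $11R$ sweeps, and $H(2^{-j})\le3\cdot8^j/\kappa$. By Lemma 6, a burst of $L$ sweeps contains at least $\frac{\kappa}{33R}8^{-j}L-1$ pulses. It begins after a step $n\ge H(2^{-j})\ge8^j$. For large $n$, (3) therefore gives $8^{-j}L\ge n$ and $L\ge T/2$, where $T$ is its last sweep. By (4),
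$$S_T\ \ge\ \frac{\kappa}{33R}8^{-j}L-K-4\ \ge\ \frac{\kappa}{132R}8^{-j}T$$
once $n$ is large. This proves (i), and also the "only if" part of (ii).

Conversely, by Lemma 6, the first $L$ sweeps of a burst of level $j$ contain at most $1+2^{1-j/2}L/\sqrt\kappa$ pulses. By (3), only $o(T)$ bursts begin before time $T$. Suppose each level is used finitely often. Then for every $j$ there are at most $o(T)+2^{1-j/2}T/\sqrt\kappa$ pulses up to time $T$. Now (4) gives $S_T/T\to0$. ∎

### B.5 Proof of Theorem 2

**(a)** Use the program that alternates bursts labelled $+$ and $-$. By Lemma 10 and (3), $\limsup S_T/T\ge1-7\delta$ and $\liminf S_T/T\le-(1-7\delta)$. This suffices because $7\delta\le\epsilon$.

**(b)** Use the program that simulates all Turing machines in parallel under label 0, and performs one burst of level $i+4$ when it finds that machine $i$ halts. By Lemma 12(ii), $m_T\to1/2$.

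Suppose a computable $T^*$ exists, and put $n_i=\lceil2\cdot8^{i+4}/\mu\rceil$. By Lemma 12(i), for all but finitely many halting machines $i$, the corresponding burst ends before sweep $T^*(n_i)$. Since $T_n\ge n$, the program finds that $i$ halts within $T^*(n_i)$ steps. Together with a finite table of exceptions, this decides the halting problem, a contradiction.

**(c)** Given a Turing machine, use the program that simulates it under label 0 and switches permanently to $+$ if it halts. Compute a rational point of the corresponding box. If the machine never halts, (4) gives $|m_T-1/2|\le(K+3)/(2T)$. If it halts, Lemma 10 gives $\liminf m_T\ge1-\epsilon$. Hence the promise problem is undecidable.

For rational initial weights, the orbit can be computed exactly in $\mathbb Q(\sqrt2)$, so the statement $m_T\to1/2$ is in $\Pi^0_3$. Finiteness of a computably enumerable set is $\Sigma^0_2$-complete [11, Chapter IV]. Every $\Pi^0_3$ set therefore has the form
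$$\{e:\ W_{e,j}\text{ is finite for every }j\},$$
where the sets $W_{e,j}$ are uniformly computably enumerable. Given $e$, use the program that enumerates these sets in parallel and performs a burst of level $j+4$ for each new element of $W_{e,j}$. By Lemma 12(ii), this is the required reduction. ∎

## C Proof of Theorem 3

We let the network freeze when its program signals that a machine has halted.

*The model.* Start from one copy of the network of Appendix A, with $e^{2J}=1+\sqrt2/1000$, and call its Ising model $\pi_0$. A *unit* is either a cell outside the ports, or a port together with its node $h_j$. For each unit $Y$, add a node $z_Y$ joined to all nodes of $Y$. Scan these new nodes last. For a large integer $\Lambda$, let
$$\pi(\mathbf x,\mathbf z)\propto\pi_0(\mathbf x)\prod_Y\Big(\mathbb I[z_Y=-1]+\Lambda\,\mathbb I[z_Y=+1,\ \mathbf x_Y\equiv+1]\Big).$$
This model is pairwise, since each constraint only forbids $z_Y=+1$ together with some $x_i=-1$. Its degree is at most 16.

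Given $z_Y=-1$, the nodes of $Y$ have their old full-conditionals. Given $z_Y=+1$, they are all $+1$. The node $z_Y$ equals $-1$ with conditional probability $1/(\Lambda+1)$ if $Y$ is all plus, and surely otherwise.

The all-plus configuration $\mathbf 1$ can be reached in one Gibbs sweep from anywhere, so $\eta<1$. For large $\Lambda$, we have $\pi(\mathbf 1)\ge1-\epsilon$.

*The initialization.* Start with every $z_Y=-1$ and every cell in a home pattern. Given a Turing machine, load the program that switches to label $+$ if it halts. Let the *trigger* be a copy gate whose input says whether the label is $+$.

Call a block *flat* if all its spins agree. In contexts with $z_Y=-1$, choose rational weights as in Appendix A, with two exceptions:

- If a neighboring cell is flat, give all nodes of the cell or port the same weight.
- Do the same for the trigger if its input says that the label is $+$.

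In these contexts the block's output is flat. All remaining weights are arbitrary admissible rationals.

*If the machine never halts,* then by induction no cell ever becomes flat. Hence $P_T(\mathbf 1)=0$, and $d_v(P_T,\pi)\ge1-\epsilon$ for every $T$.

*If the machine halts,* the trigger becomes flat. Each neighboring block of a flat block becomes flat at its next update, and then keeps the first block flat. This also holds when $z_Y=+1$. By connectivity, every cell and port is flat from some time on.

From then on, (1) shows that in each context with $z_Y=-1$, a block is all plus at least once in any three consecutive uses. The same holds for $h_j$ in the context where its port is all plus. A cell has at most $2^{15}$ such contexts and a port has $2^{11}$. Hence no unit goes $2^{17}$ consecutive sweeps without being all plus.

By (1), at most $T/(\Lambda+1)+1$ of the first $T$ sweeps end with $Y$ all plus and $z_Y=-1$. Apart from the first, every maximal run of sweeps in which $Y$ is not all plus directly follows one of these sweeps. Therefore $z_Y=-1$ at the end of at most $2^{17}T/(\Lambda+1)+O(1)$ sweeps.

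The number of units does not depend on $\Lambda$ or on the machine. For large $\Lambda$ we thus have $\liminf P_T(\mathbf 1)\ge1-\epsilon$. Since $d_v(P_T,\pi)\le1-\min\big(P_T(\mathbf 1),\pi(\mathbf 1)\big)$, it follows that $\limsup d_v(P_T,\pi)\le\epsilon$.

An algorithm distinguishing the two cases would decide the halting problem. ∎
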